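# On the Maximum Size of the Intersection of Many Hamming Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of channels needed for list decoding in Levenshtein's reconstruction problem is governed by the largest intersection of $s$ Hamming balls of radius $t$ whose centers have minimum distance at least $d$. For $s\ge4$, the known exact formulas require the length $n$ to be very large compared with $t$. We prove that for every $s\ge5$ there is a constant $C$ such that, in the binary case, a sunflower attains the maximum whenever $d\ge C$, $n\ge s\lceil d/2\rceil+C$ and $d/2\le t\le n/2$. This gives an exact formula, and we find all extremal configurations. For four binary balls, the formula holds for all $d$ and $t$ when $n\ge4\lceil d/2\rceil$. For $q\ge3$, $s\ge5$, large even $d$ and $n\ge sd/2+C$, the sunflower is the unique extremal configuration up to a radius $d/2+\Theta(n)$ given by an explicit criterion. Finally, we show that a formula covering all odd distances would determine the maximum number of mutually orthogonal Latin squares of every order.

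## I. Introduction

Suppose that a codeword is sent through several channels, each of which makes at most $t$ substitutions, and that the outputs are distinct. The decoder can always produce a list of fewer than $s$ candidates exactly when the number of outputs exceeds the size of every intersection of $s$ balls of radius $t$ around codewords [1], [2]. Junnila, Laihonen, Lehtilä and Padavu Devaraj [3] asked whether the centers maximizing such an intersection have a universal description when $s>3$, and whether this leads to a general formula. We address both questions.

Write $[a,b]=\{a,\dots,b\}$ and $\mathbb N=\{0,1,\dots\}$. The all-one vector is $\mathbf 1$, the unit vectors are $\mathbf e_i$, and $|T|$ is the sum of the entries of a vector $T$. A ball of radius $t$ in $\mathbb Z_q^n$ has size $V_q(n,t)$.

A *configuration* is a tuple $S=(\mathbf c^1,\dots,\mathbf c^s)$ of words in $\mathbb Z_q^n$. Put $d_{ij}=d(\mathbf c^i,\mathbf c^j)$, and let $g_S(\mathbf y)=(d(\mathbf y,\mathbf c^i))_{i=1}^s$ be the *distance vector* of a word $\mathbf y$. For $T\in\mathbb Z^s$, define
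$$I_T(S)=\{\mathbf y\mid g_S(\mathbf y)\le T\},\qquad I_t(S)=I_{t\mathbf 1}(S),$$
$$N_t^q(n,s,d)=\max\{|I_t(S)|\mid d_{ij}\ge d\text{ for all }i\ne j\}.$$

Each coordinate, or *column*, partitions $[1,s]$ according to which words agree in it. This partition is its *type*. Configurations with the same number of columns of each type differ by an isometry, and we identify them (compare [3, Theorem 3]). A column is *constant* if it has one block, a *petal column* of $i$ if its blocks are $\{i\}$ and the complement, and *mixed* otherwise.

A configuration without mixed columns is a *sunflower*. We represent it by $0/1$ words with disjoint supports, called *petals*. For $n\ge sr$, the sunflower of length $n$ whose petals all have size $r$ is denoted by $F(n,r)$.

The concatenation of configurations $R$ and $M$ is written $R|M$. Clearly,
$$|I_T(R|M)|=\sum_{\mathbf y}|I_{T-g_R(\mathbf y)}(M)|.\tag{1}$$

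**Example 1** ([4, Example 2.4.12])**.** In both $F(4,1)$ and $U=(0000,1100,1010,0110)$, all distances equal $2$. Over the binary alphabet, however, $|I_2(F(4,1))|=5$ and $|I_2(U)|=4$. So minimizing the distances does not solve the problem: different equidistant codes must also be compared.

### A. Related Work

The closest earlier results are the following.

- The case $s=2$ was solved in [1]. The case $s=3$, $q=2$ was solved in [2] for large enough $n$.
- For $q=2$ and general $s$, sunflowers were shown to be extremal in [5, Theorems 10 and 11], when $n$ exceeds a threshold that grows at least quadratically with $t$.
- The list size of $e$-error-correcting codes with $V_q(n,t-e-1)+1$ channels was studied in [6], [7].
- The case $s=3$, $q\ge3$ was solved in [3] for fixed $t$, $d$ and large $n$, except when $q=6$ and $d$ is odd.
- For $t$ and $d$ linear in $n$, the exponential rate for three binary balls was found in [8].

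Our main theorems give the exact value for any fixed $s\ge5$, in a range where both $t$ and $d$ may be linear in $n$. The proofs use several classical tools: compression, exponential tilting, the Gaussian comparison of Plackett and Slepian [9], [10], and bounded improving moves as in integer programming [11]. The main new step is an exact inequality for four balls, together with a proof that the interactions of five or more balls are of lower order when $t$ is close to $n/2$.

### B. Structure of the Paper

Section II states the main theorems, and Section III treats four binary balls. Section IV considers lengths $n=O(d)$, and Section V completes the proofs by passing to longer words. Odd distances over larger alphabets are studied in Section VI. Section VII concludes.

| Notation | Description |
|---|---|
| $\ell$ | The excess radius $t-r$ |
| $\Delta(S)$ | The number of mixed columns plus $\sum_{i<j}(d_{ij}-2r)$ |
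| $Z_S(\theta)$ | The normalizing constant of the tilted distribution |
| $t_\theta$ | The mean distance to a center of $F(n,r)$ under that distribution |
| $J_T(S)$ | The intersection size with prescribed parities, for $q=2$ |

## II. The Maximum Size of the Intersection

From now on, $s\ge4$ and $F=F(n,r)$. Suppose that $\mathbf y$ has $w_0$ nonzero symbols in the constant columns of $F$, and $w_i$ nonzero symbols in petal $i$, of which $\xi_i$ differ from $1$. With $W=w_0+\dots+w_s$, we have $d(\mathbf y,\mathbf c^i)=r+W-2w_i+\xi_i$. Hence $\mathbf y\in I_t(F)$ if and only if $\xi_i\le j_i:=\ell-W+2w_i$ for all $i\in[1,s]$. Therefore $|I_t(F)|$ equals
$$f_t^q(n,s,r)=\sum_{w_0,\dots,w_s}\binom{n-sr}{w_0}(q-1)^{w_0}\prod_{i=1}^s\left[\binom r{w_i}\sum_{\xi=0}^{j_i}\binom{w_i}{\xi}(q-2)^{\xi}\right],\tag{2}$$
where $0^0=1$ and empty sums vanish.

**Theorem 2.** *For every $s\ge5$ there is a constant $C$ with the following property. If $d\ge C$, $r=\lceil d/2\rceil$, $n\ge sr+C$ and $r\le t\le n/2$, then*
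$$N_t^2(n,s,d)=f_t^2(n,s,r).$$
*A configuration with minimum distance at least $d$ attains this value if and only if appending a parity check bit turns it into $F(n+1,r)$.*

Larger alphabets require some more notation. For $\theta>0$, let $Z_S(\theta)=\sum_{\mathbf y}e^{-\theta|g_S(\mathbf y)|}$. This is a product over the columns. A column of type $\pi$ with block sizes $k_1\ge\dots\ge k_q\ge0$ contributes the factor
$$Z_\pi=\sum_{a=1}^qe^{-\theta(s-k_a)}.$$
Let $Z_0$ and $Z_1$ be the factors of a constant column and a petal column. Let $D_\pi$ be the number of pairs separated by $\pi$, and put
$$\kappa=\frac1{s-1}\log\frac{Z_0}{Z_1}>0,\qquad \gamma_\pi=\log\frac{Z_0}{Z_\pi}-\kappa D_\pi .$$
We call $\theta$ *good* if $\gamma_\pi(\theta)>0$ for every mixed type $\pi$. Finally, with $x=e^\theta$, let
$$t_\theta(n,r)=-\frac1s\frac{d}{d\theta}\log Z_F=r+r\,\frac{(s-2)x+(s-1)(q-2)}{x^{s-1}+x+q-2}+\frac{(n-sr)(q-1)}{x^s+q-1}.\tag{3}$$
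As $\theta$ grows, $t_\theta$ decreases strictly from $(1-1/q)n$ to $r$.

**Theorem 3.** *Let $q\ge3$, $s\ge5$ and $\theta_0>0$, and suppose that every $\theta\ge\theta_0$ is good. There is a constant $C$ such that if $r\ge C$, $n\ge sr+C$ and $r\le t\le t_{\theta_0}(n,r)$, then*
$$N_t^q(n,s,2r)=f_t^q(n,s,r),$$
*and $F(n,r)$ is the only extremal configuration.*

Remark 9 shows that goodness cannot be dropped, and the next lemma shows that a suitable $\theta_0$ always exists. For $S$ with minimum distance at least $2r$, let $\Delta(S)$ be the number of mixed columns plus $\sum_{i<j}(d_{ij}-2r)$. If $p_i$ is the number of petal columns of $i$, then $p_i+p_j=2r+O(\Delta)$ for all $i\neq j$. Thus $p_i=r+O(\Delta)$, and $\Delta=0$ only for $S=F$.

**Lemma 4.** *Let $S$ have length $n\ge sr$ and minimum distance at least $2r$.*

(a) *We have $\log(Z_F/Z_S)=\sum_\pi\gamma_\pi+\kappa\sum_{i<j}(d_{ij}-2r)$, where $\pi$ runs over the mixed columns of $S$.*

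(b) *Every $\theta>(s-1)\log q$ is good. If $q=2$, then every $\theta>0$ is good.*

(c) *If every $\theta\ge\theta_1$ is good, then $\log(Z_F/Z_S)\ge c\theta\Delta(S)$ for $\theta\ge\theta_1$, where $c=c(q,s,\theta_1)>0$.*

(d) *If $I_t(S)\ne\emptyset$, then $\Delta(S)\le s(s-1)\ell$.*

*Proof.* The sum of $D_\pi$ over all columns is $\sum_{i<j}d_{ij}$, and $\gamma_\pi=0$ for constant and petal columns. This gives (a).

Put $j=s-k_1$, so that $j\ge2$ for mixed types. Then
$$D_\pi\le j(s-j)+\tbinom j2=(s-1)j-\tbinom j2.\tag{4}$$
The column contributes at least $j$ to $|g_S(\mathbf y)|$, so summing (4) over the columns proves (d).

We have $\log(Z_0/Z_\pi)\ge j\theta-\log q$ and $\theta-\log q\le\log(Z_0/Z_1)\le\theta$. By (4), mixed types therefore satisfy $\gamma_\pi\ge\theta/(s-1)-\log q$. This proves the first part of (b) and, with continuity on compact intervals, also (c).

For $q=2$, we have $Z_\pi=2e^{-s\theta/2}\cosh\big(\frac\theta2\sqrt{s^2-4D_\pi}\big)$. The function $\log\cosh\sqrt u$ is strictly concave, since $(\tanh v)/v$ decreases. So $\log(Z_0/Z_\pi)$ is a strictly convex function of $D_\pi$ that vanishes at $0$. Mixed types have $D_\pi>s-1$, and hence $\gamma_\pi>0$. ∎

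## III. Intersection of Four Binary Balls

Let $q=2$. For any number $s$ of centers, define
$$J_T(S)=|\{\mathbf y\mid T-g_S(\mathbf y)\in(2\mathbb N)^s\}|,\qquad J_t=J_{t\mathbf 1}.$$
These numbers satisfy the analogue of (1).

Call $S$ *even* if all $d_{ij}$ are even. The entries of each distance vector then have equal parity, so $|I_t(S)|=J_t(S)+J_{t-1}(S)$. Flipping the first bit shows that $J_{t-1}(S)\le J_t(S)$. Thus, for even $S$,
$$\tfrac12|I_t(S)|\le J_t(S)\le\tfrac12|I_{t+1}(S)|.\tag{5}$$
If $S^-$ is obtained from an even $S$ by deleting one column, then
$$|I_t(S^-)|=J_t(S).\tag{6}$$
Indeed, each word has exactly one extension whose distances have the parity of $t$. These distances are at most $t$ if and only if the original ones are.

Let $\langle A\rangle$ denote the column separating $A$ from its complement, and let $x^A=\prod_{i\in A}x_i$. Then
$$\sum_TJ_T(S)\,x_1^{t_1}\cdots x_s^{t_s}=\frac{\prod_{\langle A\rangle}(x^A+x^{[1,s]\setminus A})}{\prod_i(1-x_i^2)},\tag{7}$$
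where the upper product runs over the columns of $S$. We use two moves.

- **Folding.** Partition $[1,s]$ into $A_1,\dots,A_4$, where $A_3$ and $A_4$ may be empty, and put $a_i=x^{A_i}$. Replace $\langle A_1\cup A_3\rangle,\langle A_2\cup A_3\rangle$ by $\langle A_3\rangle,\langle A_4\rangle$. The distances between $A_1$ and $A_2$ drop by $2$, and the others are unchanged. The product of the two factors in (7) increases by $a_3a_4(1-a_1^2)(1-a_2^2)$.
- **Switching**, for $s=4$. Replace $\langle\emptyset\rangle,\langle12\rangle,\langle13\rangle,\langle14\rangle$ by $\langle1\rangle,\langle2\rangle,\langle3\rangle,\langle4\rangle$, as in Example 1. No distance changes. The product of the four factors increases by $\prod_{i=1}^4x_i(1-x_i^2)$.

Both identities follow by expanding. For $A\neq\emptyset$, the series $(1-(x^A)^2)/\prod_{i\in A}(1-x_i^2)$ is nonzero and has nonnegative coefficients. So each move adds to (7) a nonzero series with nonnegative coefficients, multiplied by the factors of the untouched columns.

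**Lemma 5.** *Let $M$ consist of four binary words of length $m$. Let $\rho_1,\dots,\rho_4$ be positive integers such that $\sum\rho_i\le m$ and $d_{ij}-\rho_i-\rho_j\in2\mathbb N$ for all $i\ne j$. Let $M'$ be the sunflower of length $m$ with petal sizes $\rho_i$. Then $J_T(M)\le J_T(M')$ for all $T$. If moreover $M\ne M'$ and all $\rho_i\ge2$, then the inequality is strict for two vectors $T,T'$ with $|T'|=|T|+2$.*

*Proof.* Put $\varepsilon_{ij}=d_{ij}-\rho_i-\rho_j$. If some $\varepsilon_{ij}$ is positive, choose such a pair with the largest $d_{ij}$, say $\{1,2\}$. A folding decreases $d_{12}$ alone if $M$ contains both $\langle1\rangle,\langle2\rangle$ or both $\langle13\rangle,\langle14\rangle$.

Otherwise, by symmetry, we may assume that $\langle1\rangle$ and $\langle14\rangle$ are absent. No column then separates $1$ from both $2$ and $3$, so $d_{23}=d_{12}+d_{13}>d_{12}$. Moreover, $\varepsilon_{23}=\varepsilon_{12}+\varepsilon_{13}+2\rho_1>0$, which contradicts the choice of the pair. Hence we can fold until all $\varepsilon_{ij}$ vanish.

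Now $d_{12}+d_{34}=d_{13}+d_{24}=d_{14}+d_{23}$, so the three mixed types have a common multiplicity $b$. It follows that $\langle i\rangle$ occurs $\rho_i-b$ times and that there are $m-\sum\rho_i+b\ge b$ constant columns. After $b$ switchings we reach $M'$, which proves the inequality.

If all $\rho_i\ge2$, then $M'$ has at least eight petal columns, and the last move leaves one of them untouched. The two monomials in its factor have degrees $1$ and $3$. This gives $T$ and $T'$. ∎

**Corollary 6.** *For all $d\ge1$, all $t$ and all $n\ge4\lceil d/2\rceil$, we have $N_t^2(n,4,d)=f_t^2(n,4,\lceil d/2\rceil)$.*

*Proof.* Append a parity check bit, apply Lemma 5 with $\rho_i=\lceil d/2\rceil$, and use (6) on both sides. ∎

## IV. Asymptotic Results for $n=O(d)$

Fix $q$, $s\ge5$ and $K$. In this section, we consider sequences of parameters with
$$r\to\infty,\qquad n-sr\to\infty,\qquad n\le Kr,\tag{8}$$
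and we pass to subsequences freely. The letters $c$ and $C$ denote positive quantities that stay fixed along the sequence and may change between occurrences.

We use the following consequences of the local limit theorem for a binomial variable with variance $v\to\infty$. Every value has probability $O(v^{-1/2})$. Every integer within $O(\sqrt v)$ of the mean has probability $\Omega(v^{-1/2})$. A shift by one changes the distribution by $o(1)$ in total variation.

### A. Radii Bounded Away from the Average Distance

Give the word $\mathbf y$ the probability $e^{-\theta|g_S(\mathbf y)|}/Z_S$. Its symbols are then independent, and
$$|I_T(S)|=Z_S\,e^{\theta|T|}H_S(T),\qquad H_S(T)=\sum_{U\in\mathbb N^s}e^{-\theta|U|}\Pr[g_S=T-U]\le1.\tag{9}$$

**Lemma 7.** *Fix $\theta_1>0$. Assume (8), $\theta\ge\theta_1$, $t=t_\theta+O(1)$ and $\ell\to\infty$.*

(a) *We have $H_F(t\mathbf 1)\ge e^{-C\theta}\ell^{-s/2}$.*

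(b) *If $R$ has at least $r/4$ petal columns of each index, then $H_R(T)\le C\ell^{-s/2}$ for all $T$.*

*Proof.* By (3), we have $\ell=\Theta(re^{-(s-2)\theta})$. The symbol in a petal column lies in $\{0,1\}$ with probability at least $1/q$. Given this event, it equals $1$ with a probability $p\le1/2$ satisfying $p=\Theta(\ell/r)$.

Condition on all symbols outside the petal columns, and on the positions of the petal symbols that are not in $\{0,1\}$. The distance vector becomes a fixed vector plus $\sum_iN_i(\mathbf 1-2\mathbf e_i)$, where the $N_i$ are independent binomial variables with success probability $p$. The vectors $\mathbf 1-2\mathbf e_i$ form a basis of $\mathbb R^s$.

The numbers of trials for the $N_i$ are independent, and each is at least $cr$ except with probability $O(1/r)$. Hence every value of $g_R$ has probability $O(\ell^{-s/2})$. Summing the geometric series in (9) proves (b).

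For $F$, the variables $w_0,\xi_1,\dots,\xi_s$ have variance $O(\ell)$. With probability at least $1/2$, they all lie within $C\sqrt\ell$ of their means. The conditional mean of $g_F$ is then $t\mathbf 1+O(\sqrt\ell)$, and each $N_i$ has variance $\Theta(\ell)$. By rounding, we find values of the $N_i$ within $O(\sqrt\ell)$ of their means for which $(t-C)\mathbf 1\le g_F\le t\mathbf 1$. They have joint probability $\Omega(\ell^{-s/2})$, which proves (a). ∎

**Lemma 8.** *Assume (8), and fix $\theta_1>0$ such that every $\theta\ge\theta_1$ is good. Let $r\le t\le t_{\theta_1}$, and let $S$ have minimum distance at least $2r$ and satisfy $|I_t(S)|\ge|I_t(F)|/2$.*

(a) *We have $\Delta(S)=O(1)$.*

(b) *Suppose also that $S\neq F$, and that $S$ is even if $q=2$. Then $\limsup|I_t(S)|/|I_t(F)|<1$.*

*Proof.* Define $\theta\in[\theta_1,\infty]$ by $t=t_\theta$.

(a) For bounded $\ell$, use Lemma 4(d). If $\ell\to\infty$, then (9) and Lemma 4(c) give
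$$e^{c\theta\Delta}\le Z_F/Z_S\le2H_S(t\mathbf 1)/H_F(t\mathbf 1).$$
From $H_S\le1$ and Lemma 7(a), we first get $\Delta=O(\log r)$. So Lemma 7(b) applies to $S$, and the same inequality now yields $\Delta=O(1)$.

(b) By (a), we may write $S=R|M$ and $F=R|M'$ with fixed configurations $M\ne M'$ of length $m$. Here $M'=F(m,\rho)$, $R=F(n-m,r-\rho)$, and $M$ has minimum distance at least $2\rho$.

**Case 1:** $\theta$ is bounded, so that $\ell=\Theta(r)$. Let $\sigma$ be the difference of the distance vectors of two symbols in a constant or petal column. Write $R=R_1|R_2$, where $R_2$ consists of half of the columns of that type. By (8), their number tends to infinity. Conditioning on the positions that carry one of the two symbols, we see that a shift by $\sigma$ changes the distribution of $g_{R_2}$ by $o(1)$. Since $H_R(T)=\mathbb E\,H_{R_1}(T-g_{R_2})$, Lemma 7(b) gives
$$H_R(T+\sigma)-H_R(T)=o(r^{-s/2})\quad\text{uniformly in }T.$$

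These vectors $\sigma$ generate $\mathbb Z^s$ if $q\ge3$. If $q=2$, they generate all vectors whose entries have equal parity. In both cases they generate every distance vector of $M$ and $M'$. Thus $H_S(t\mathbf 1)$ and $H_F(t\mathbf 1)$ both equal $H_R(t\mathbf 1)+o(r^{-s/2})$. By Lemma 7(a),
$$|I_t(S)|/|I_t(F)|=(1+o(1))\,Z_S/Z_F,\tag{10}$$
and Lemma 4(c) completes this case.

**Case 2:** $\theta\to\infty$, that is, $\ell=o(r)$. Call an index $i$ *tight* for $\mathbf y\in I_t(F)$ if $d(\mathbf y,\mathbf c^i)=t$, or equivalently $\xi_i=j_i$. We claim that a uniformly random word of $I_t(F)$ has the following properties.

1. With probability $1-o(1)$, it vanishes on the columns of $M'$.
2. With probability $1-o(1)$, it has at least three tight indices.
3. With probability at least $c$, any four prescribed indices are tight.

In the notation of (2),
$$0\le\textstyle\sum_ij_i=s\ell-(s-2)W-2w_0,\tag{11}$$
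so $W\le2\ell$. By symmetry, a given petal position is nonzero with probability at most $2\ell/r$. Moving a nonzero symbol from a constant column to a zero petal position increases no distance, so the same bound holds for a constant column. This proves Property 1. For the other two, we distinguish two subcases.

*Suppose that $q\ge3$ and $\ell\to\infty$.* Counting the words with $\lfloor\ell/(s-2)\rfloor$ ones in each petal gives $|I_t(F)|\ge(r/\ell)^{s\ell/(s-2)-s}$. Fix $\varepsilon\in(0,1)$. The number of words of weight at most $(s-\varepsilon)\ell/(s-2)$ is at most $(Cr/\ell)^{(s-\varepsilon)\ell/(s-2)}$, which is negligible.

The remaining words have $j_i\le\varepsilon\ell$ by (11), and $w_i\ge(W-\ell)/2\ge\ell/(2s)$. The term $\xi=j_i$ then makes up a fraction $1-O(\varepsilon)$ of each inner sum in (2). As $\varepsilon$ is arbitrary, all indices are tight with probability $1-o(1)$.

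*Suppose that $q=2$ or that $\ell$ is bounded.* Each nonempty inner sum in (2) now lies between $1$ and $C$. Fix the symbols in the constant columns. From $j_1+j_2\ge0$ we get $w_0\le\ell$, so we may write $\ell-w_0=(s-2)k+h$ with $k\ge0$ and $0\le h\le s-3$.

Every $w_i$ with $i\ge1$ is at least $k'=\lceil(W-\ell)/2\rceil$. Hence $w_0+sk'\le\ell+2k'$, which gives $k'\le k$ and $W\le W^*:=\ell+2k$. When $W=W^*$, the numbers $j_i$ are even and sum to $2h$. At least three of them vanish, and these indices are tight.

Let $B$ be the maximum of $\prod_{i\ge1}\binom r{w_i}$ subject to $W=W^*$. Increasing one $w_i\le 2\ell$ by one multiplies this product by at least $(r-2\ell)/(2\ell+1)$, which tends to infinity. By (11), only $O((a+1)^s)$ vectors $(w_i)$ with $W=W^*-a$ occur. Consequently, there are $O(B)$ words of weight $W^*$ and $o(B)$ words of smaller weight.

By log-concavity, $B$ is attained with all $w_i\in\{k,k+1\}$. Since $h$ is bounded, the vector $(k,\dots,k,k+h)$ contributes at least $cB$ words. The indices $1,\dots,s-1$ are tight for all of them. These estimates are uniform in $w_0$, so Properties 2 and 3 follow by symmetry.

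We now compare $M$ and $M'$ using three observations.

- If $I_T(M)\ne\emptyset$, then $I_T(M')\ne\emptyset$. Indeed, $t_i\ge0$ and $t_i+t_j\ge2\rho$. If $t_1$ is the smallest radius, a word with $\max\{0,\rho-t_1\}$ ones in petal $1$ lies in $I_T(M')$.
- At most one word lies within distance $\rho$ of three given words of $M$. Such a word lies on a shortest path between any two of them, so it agrees with at least two of them in each column.
- Some set $X$ of four indices admits no word within distance $\rho$ of the corresponding words of $M$. Otherwise, by the previous observation, one word would serve all the sets $\{1,2,3,i\}$. This would force $M=M'$.

Apply (1) to $S$ and $F$. Let $\mathcal A$ consist of the words $\mathbf y$ of length $n-m$ such that $(\mathbf y,\mathbf 0)$ lies in $I_t(F)$ and has at least three tight indices. By Properties 1 and 2 and the first observation, the words outside $\mathcal A$ contribute $q^m\cdot o(|I_t(F)|)$ to $|I_t(S)|$. A word of $\mathcal A$ contributes at most one, and nothing if all indices in $X$ are tight. Properties 1 and 3 now give $|I_t(S)|\le(1-c+o(1))|I_t(F)|$. ∎

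**Remark 9.** Suppose that $\gamma_\pi(\theta)<0$ for a fixed $\theta$ and a mixed type $\pi$. Let $M$ consist of two copies of each of the $s!$ permuted images of $\pi$. Its distances have a common value $2\rho$, and it has $s(s-1)\rho/D_\pi\le s\rho$ columns. Pad it with constant columns to length $s\rho$, and substitute it for $F(s\rho,\rho)$ in $F$. The derivation of (10) for this pair does not use goodness. So, under (8), the sunflower is eventually *not* extremal for $t=\lfloor t_\theta\rfloor$.

For example, take $q=4$, $s=5$, $e^\theta=2$ and block sizes $(2,1,1,1)$. Then $\gamma_\pi=\log\frac72-\frac94\log\frac74<0$.

### B. Binary Radii Close to $n/2$

For a finite set $\mathcal T$ of radii, put $J_{\mathcal T}=\sum_{u\in\mathcal T}J_u$. Intervals of radii will be needed in Section V.

**Lemma 10.** *Let $q=2$ and assume (8). Let either $\mathcal T=\{t\}$ with $t\le n/2$ and $t/n\to1/2$, or $\mathcal T=[t,b]$ with $b\ge t=\lfloor n/2\rfloor$. Then, for large $r$, the sunflower $F$ is the unique maximizer of $J_{\mathcal T}$ among even configurations with minimum distance at least $2r$.*

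*Proof.* Suppose that $S\ne F$ is a maximizer along a subsequence. Put
$$\mu=\frac{n/2-t}{\sqrt n},\qquad L=\frac{\sqrt n}{1+\mu}\to\infty,\qquad \nu=\min\{\#\mathcal T,\lceil\sqrt n\,\rceil\}.$$
We may assume that $\mu$ is bounded or tends to infinity, and that $r/n$ and the proportions of all column types converge. A type is *large* if its limiting proportion is positive.

Represent each type by a sign vector $\sigma\in\{\pm1\}^s$, so that the column adds $(\mathbf 1\pm\sigma)/2$ to the distance vector. Let $\Sigma=\lim\frac1n\sum\sigma\sigma^{\mathsf T}$, where the sum runs over the columns of $S$, and define $\Sigma^F$ likewise. Then $\Sigma_{ij}=\lim(1-2d_{ij}/n)\le\Sigma^F_{ij}$. The matrix $\Sigma^F$ has unit diagonal and equal off-diagonal entries in $(0,1)$, so it is positive definite.

**Step 1: We have $d_{ij}=2r+o(r)$, that is, $\Sigma=\Sigma^F$.**

Suppose first that $\mu\to\infty$, and let $t=t_\theta$. By (3), we have $\theta=\Theta(1/L)$, and $\kappa\sim\theta^2/2$. By the central limit theorem, the tilted probability of $(t-\sqrt n)\mathbf 1\le g_F\le t\mathbf 1$ is at least $c$. So $H_F(t\mathbf 1)\ge ce^{-s\theta\sqrt n}$. Since $|I_t(S)|\ge|I_t(F)|/2$ by (5), it follows from (9) and Lemma 4 that
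$$\textstyle\sum_{i<j}(d_{ij}-2r)=O(\sqrt n/\theta)=O(n/\mu)=o(r).$$

Suppose then that $\mu$ is bounded. Let $\Phi_\Sigma$ be the distribution function of a centered Gaussian vector with covariance $\Sigma$. By (5) and the central limit theorem,
$$2^{1-n}J_u(S)=\Phi_\Sigma\Big(\tfrac{2u-n}{\sqrt n}\,\mathbf 1\Big)+o(1)$$
uniformly in $u$, and similarly for $F$. Plackett's identity [9] states that $\partial\Phi_\Sigma(a)/\partial\Sigma_{ij}=\partial^2\Phi_\Sigma(a)/\partial a_i\partial a_j$ for $i\ne j$ and positive definite $\Sigma$. The right-hand side is positive. If $\Sigma\ne\Sigma^F$, integration along the open segment between them therefore gives $\Phi_\Sigma<\Phi_{\Sigma^F}$ everywhere.

In that case, consider the numbers $2^{1-n}(J_u(F)-J_u(S))$ for $u\in\mathcal T$. The first $\nu$ of them are at least $c$. Further terms exist only if $\nu\ge\sqrt n$. They are uniformly at least $-o(1)$, and also at least $-s\exp(-2(u-n/2)^2/n)$ by (5) and Hoeffding's inequality. Their sum is thus at least $-o(\sqrt n)$. So $J_{\mathcal T}(F)>J_{\mathcal T}(S)$, a contradiction.

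**Step 2: A bounded move.**

Consider all pairs $(M,\rho)$, where $M$ is a binary configuration, $\rho\in\mathbb N^s$, the length of $M$ is at least $|\rho|$, and $d_{ij}(M)-\rho_i-\rho_j\in2\mathbb N$ for all $i\ne j$. After adding slack variables, these pairs are the nonnegative integer solutions of a homogeneous linear system depending only on $s$. By Gordan's lemma, they form a finitely generated monoid.

Associate with $(M,\rho)$ the sunflower $M'$ of the same length with petal sizes $\rho_i$. We have $M=M'$ exactly when $M$ has no mixed columns and all $d_{ij}(M)=\rho_i+\rho_j$. This holds for a sum of pairs if and only if it holds for each summand.

Write $(S,r\mathbf 1)$ as a sum of generators. Take one summand with $M\ne M'$, and add at most $2s$ others so that all $\rho_i\ge2$. This gives $S=R|M$, where $M\neq M'$ has bounded length $m$. We may assume that $(M,\rho)$ is fixed.

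The configuration $S'=R|M'$ is even and has minimum distance at least $2r$. We will reach a contradiction by proving $J_{\mathcal T}(S')>J_{\mathcal T}(S)$.

Put $\delta(U)=J_U(M')-J_U(M)$, and consider vectors $U=u\mathbf 1-g_R(\mathbf y)$. Since $S$ and $S'$ are even, an index with $U_i\ge m$ imposes no additional condition. Hence, by Lemma 5,
$$\delta(U)<0\ \text{ only if }U\ge0\text{ and at least five entries of }U\text{ are below }m.\tag{12}$$
Moreover, a mixed column or an excess distance is visible on four indices. So the restrictions of $M$ and $M'$ to some set $X$ of four indices differ.

**Step 3: A tilted distribution.**

For $\vartheta\in\mathbb R^s$, give each word $\mathbf y$ of length $n-m$ a probability proportional to $e^{-\vartheta\cdot g}$, where $g=g_R(\mathbf y)$. Then
$$\mathbb Eg=\tfrac{n-m}2\mathbf 1-\tfrac n2\Psi(\vartheta),\qquad\Psi(\vartheta)=\tfrac1n\textstyle\sum\sigma\tanh(\sigma\cdot\vartheta/2),$$
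where the sum runs over the columns of $R$.

If $\mu$ is bounded, take $\vartheta=0$. Otherwise, let $\beta=(n-m-2t)/n=\Theta(1/L)$. By Step 1, the derivative of $\Psi$ is $\frac12\Sigma^F+o(1)$ on a ball of radius $O(\beta)$. The contraction principle gives a solution $\vartheta=2\beta(\Sigma^F)^{-1}\mathbf 1+o(\beta)$ of $\Psi(\vartheta)=\beta\mathbf 1$. As $\mathbf 1$ is an eigenvector of $\Sigma^F$, all $\vartheta_i$ are positive and of order $1/L$.

In both cases $\mathbb Eg=t\mathbf 1+O(\sqrt n)$. Since $\vartheta=0$ whenever $\#\mathcal T>1$, the difference $J_{\mathcal T}(S')-J_{\mathcal T}(S)$ is a positive multiple of
$$\sum_{u\in\mathcal T}\sum_Ue^{-\vartheta\cdot U}\,\delta(U)\Pr[g=u\mathbf 1-U].\tag{13}$$

Write $g=g^0+\sum_\sigma N_\sigma\sigma$, where the sum now runs over types. Here $g^0$ is the distance vector of a fixed word, and the $N_\sigma$ are independent binomial variables with success probabilities $\frac12+o(1)$. The large types span $\mathbb R^s$, because $\Sigma$ is positive definite. Let $\Lambda$ be the lattice they generate. We need two estimates.

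- (E1) Any $k$ fixed linearly independent linear forms in $g$ take prescribed values with probability $O(n^{-k/2})$.
- (E2) If $v\in g^0+\Lambda$ and $v=\mathbb Eg+O(\sqrt n)$, then $\Pr[g=v]\ge cn^{-s/2}$.

For (E1), choose $k$ large types on which the forms are independent, and condition on all other $N_\sigma$.

For (E2), choose a basis $\mathcal B$ of large types, and a positive integer $D$ such that $D\mathbb Z^s$ lies in the lattice generated by $\mathcal B$. Write $v-g^0=\sum\lambda_\sigma\sigma$ with integers $\lambda_\sigma$ that vanish unless $\sigma$ is large. With probability at least $c$, every $N_\sigma$ with $\sigma\notin\mathcal B$ is congruent to $\lambda_\sigma$ modulo $D$ and lies within $C\sqrt n$ of its mean. For the types that are not large, we use here that the residue $0$ has probability at least $c$ for any number of trials. The equation $g=v$ then prescribes integer values within $O(\sqrt n)$ of the means for the $s$ remaining variables. This proves (E2).

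**Step 4: The negative terms of (13).**

If $\mu\to\infty$, then (12) and (E1) with $k=s$ bound the total absolute value of the negative terms by $Cn^{-s/2}L^{s-5}$.

If $\mu$ is bounded, then (E1) with $k=5$ gives the bound $Cn^{-5/2}$ for each $u$. It also gives the bound $Cn^{-2}$ for all $u$ together. Indeed, four independent differences $g_i-g_j$ must be bounded, and each value of $g$ counts for only $O(1)$ radii. As $L=\Theta(\sqrt n)$ here, in both cases the negative terms have total absolute value at most
$$C\nu\,n^{-s/2}L^{s-5}.\tag{14}$$

**Step 5: The positive terms of (13).**

Restrict $S$ to $X$. By Step 1 and the equations in the proof of Lemma 5, there is a number $a\geq 0$ such that, up to errors $o(r)$, each mixed type occurs $a$ times, each petal type occurs $r-a$ times, and the constant type occurs $n-4r+a\ge r$ times.

So the projection of $\Lambda$ to $X$ contains $(1,1,1,1)$, together with either all four petal sign vectors or all three mixed sign vectors. In either case it contains
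$$\Lambda_0=\{v\in\mathbb Z^4\mid v_1\equiv v_2\equiv v_3\equiv v_4\ (\mathrm{mod}\ 2),\ \ |v|\equiv0\ (\mathrm{mod}\ 4)\}.$$
Indeed, in the first case it contains all vectors with entries of equal parity. In the second case, the four vectors lie in $\Lambda_0$ and have determinant $\pm16$, and $\Lambda_0$ has index $16$.

Let $T,T'$ be the vectors given by Lemma 5 for the restrictions of $M$ and $M'$ to $X$. Let $u$ be one of the first $\nu$ elements of $\mathcal T$. As $S'$ is even, each of the vectors $u\mathbf 1-T-g^0_X$ and $u\mathbf 1-T'-g^0_X$ has entries of equal parity. Their sums differ by $2$, so one of them lies in $\Lambda_0$, say the first.

Hence some $v\in g^0+\Lambda$ satisfies $u\mathbf 1-v_X=T$. By adding multiples of $D\mathbf e_i$, we obtain at least $cL^{s-4}$ such vectors with $m\le u-v_i\le m+L$ for all $i\notin X$. For each of them, $U=u\mathbf 1-v$ satisfies $\delta(U)\ge1$ and $e^{-\vartheta\cdot U}\ge c$, and (E2) applies. So the positive terms of (13) sum to at least
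$$c\nu\,n^{-s/2}L^{s-4}.$$
Since $L\to\infty$, this exceeds (14), which contradicts the maximality of $S$. ∎

## V. Proofs of the Main Theorems

Let $K$ be four times the number of partitions of $[1,s]$, and put $n_1=Kr$ and $F_1=F(n_1,r)$. The following lemma reduces longer words to this length.

**Lemma 11.** *Let $S\ne F$ have minimum distance at least $2r$ and length $n=n_1+p$, where $p\ge1$. Put $\omega(u)=\binom p{t-u}(q-1)^{t-u}$. There is a configuration $S_1\ne F_1$ of length $n_1$ and minimum distance at least $2r$ such that*
$$|I_t(S)|\le\sum_u\omega(u)|I_u(S_1)|,\qquad |I_t(F)|=\sum_u\omega(u)|I_u(F_1)|.$$
*If $q=2$ and $S$ is even, then $S_1$ is even and the same relations hold for $J$.*

*Proof.* As long as a nonconstant type occurs more than $2r+2$ times, replace two of its columns by constant ones. The type still occurs more than $2r$ times. So the minimum distance remains at least $2r$, the parities are preserved, and the result is not $F$.

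Among configurations of length one, a constant column maximizes every $|I_T|$. By (1), the replacement does not decrease $|I_t|$. For $q=2$ it is a folding, so it does not decrease $J_t$ either. At the end there are at most $n_1$ nonconstant columns. Split off $p$ constant columns and apply (1). ∎

*Proof of Theorem 2.* We show that if $r$ and $n-sr$ are large and $r\le t\le n/2$, then every even $S\ne F$ with minimum distance at least $2r$ satisfies
$$J_t(S)<J_t(F).\tag{15}$$

Consider first $n\le Kr$, and suppose that there is a sequence of counterexamples satisfying (8). Lemma 10 excludes $t/n\to1/2$. So we may assume that $t\le t_{\theta_1}$ for a fixed $\theta_1>0$, at both lengths $n$ and $n-1$.

By (5), Lemma 4(b) and Lemma 8(a), the quantity $\Delta(S)$ is bounded. As $n-sr\to\infty$, the configuration $S$ has a constant column. Delete one from both $S$ and $F$. By (6), the resulting even configuration $S^-\ne F(n-1,r)$ satisfies $|I_t(S^-)|\ge|I_t(F(n-1,r))|$. This contradicts Lemma 8(b).

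For $n>Kr$, take $S_1$ from Lemma 11, and put $\delta_u=J_u(F_1)-J_u(S_1)$ and $u_0=n_1/2$. We have $\delta_u=0$ for $u<r$, and $\delta_u>0$ for $r\le u\le u_0$ by the case just proved. By Lemma 10, for large $r$ all partial sums $\sum_{u=u_0}^b\delta_u$ are positive.

Since $t-u_0\le p/2$, the weights $\omega(u)$ are nonincreasing for $u\ge u_0$. Summation by parts gives $\sum_{u\ge u_0}\omega(u)\delta_u\ge0$, with strict inequality if $t\ge u_0$. If $t<u_0$, then $\omega(t)\delta_t>0$. In both cases $\sum_u\omega(u)\delta_u>0$, which proves (15).

Finally, let $S$ be any configuration of length $n$ with minimum distance at least $d$. Its parity extension $\widehat S$ is even and has minimum distance at least $2r$. By (6) and (15),
$$|I_t(S)|=J_t(\widehat S)\le J_t(F(n+1,r))=|I_t(F(n,r))|,$$
with equality exactly when $\widehat S=F(n+1,r)$. ∎

*Proof of Theorem 3.* By continuity, there is $\theta_1\in(0,\theta_0)$ such that every $\theta\ge\theta_1$ is good. Lemma 8 yields constants $c,C>0$ such that
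$$|I_u(S)|\le(1-c)|I_u(F)|\tag{16}$$
whenever $r\ge C$, $sr+C\le n\le Kr$, $u\le t_{\theta_1}(n,r)$ and $S\ne F$ has minimum distance at least $2r$. This settles the case $n\le Kr$.

For $n>Kr$, take $S_1$ from Lemma 11. Put $u_0=\lceil t_{\theta_0}(n_1,r)\rceil$ and $u_1=t_{\theta_1}(n_1,r)$. By (16), it suffices to show that
$$E=\sum_{u>u_1}\omega(u)|I_u(S_1)|=o(|I_t(F)|)\quad\text{as }r\to\infty,$$
uniformly in $n$, $t$ and $S$.

For $u\ge u_0$, formula (3) gives $t-u\le p(q-1)/(e^{s\theta_0}+q-1)$, and hence $\omega(u+1)\le e^{-s\theta_0}\omega(u)$. Also, $|I_u(S_1)|\le Z_{F_1}(\theta_1)e^{s\theta_1u}$ by (9) and Lemma 4. Therefore
$$E\le C\,\omega(u_0)\,e^{s\theta_0u_0}Z_{F_1}(\theta_1)\,e^{-s(\theta_0-\theta_1)u_1}.$$
The function $t_\theta(Kr,r)/r$ is strictly decreasing in $\theta$ and does not depend on $r$. So, for some constant $c'>0$,
$$\log\frac{Z_{F_1}(\theta_1)}{Z_{F_1}(\theta_0)}=s\int_{\theta_1}^{\theta_0}t_\theta(n_1,r)\,d\theta\le s(\theta_0-\theta_1)u_1-c'r.$$
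With Lemma 7(a), we obtain $E\le Cr^{s/2}e^{-c'r}\omega(u_0)|I_{u_0}(F_1)|$. Since $\omega(u_0)|I_{u_0}(F_1)|\le|I_t(F)|$, the theorem follows. ∎

## VI. Odd Distances over Larger Alphabets

Over the binary alphabet, a parity check bit reduces odd distances to even ones. Larger alphabets behave differently, even for fixed $t$.

A hypergraph is *linear* if any two edges share at most one vertex. Let $P(q,k,e)$ be the maximum number of perfect matchings in a linear $(q-1)$-uniform hypergraph with $(q-1)k$ vertices and maximum degree at most $e+1$.

**Theorem 12.** *Fix integers $e\ge1$, $q\ge3$ and $k$ with $(q-2)(k-1)\ge2$, and let $s=(q-1)k+1$. For all sufficiently large $n$,*
$$N_{e+k}^q(n,s,2e+1)=V_q(n,k-1)+(q-1)^kP(q,k,e).$$

*Proof.* Let $t=e+k$. If $I_t(S)\ne\emptyset$, then $S$ has $O(1)$ nonconstant columns. If no word is within distance $e+1$ of all centers, then a word of $I_t(S)$ differs from the centers in at most $k-2$ constant columns. So $|I_t(S)|=O(n^{k-2})$, which is less than $V_q(n,k-1)$ for large $n$.

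We may therefore assume that all centers have weight at most $e+1$. Then $I_t(S)$ contains all words of weight at most $k-1$. Write
$$d(\mathbf y,\mathbf c)=w(\mathbf y)+w(\mathbf c)-\alpha(\mathbf y,\mathbf c),$$
where $w$ is the Hamming weight. A position in both supports contributes $2$ to $\alpha$ if the symbols agree, and $1$ otherwise.

By the minimum distance, all centers have weight $e+1$, except possibly one of weight $e$. Call them *long* and *short*, respectively. The support of a short center meets no other support. Two long supports share at most one position, where their symbols differ. In particular, the nonzero symbols in each column are distinct.

Let $\mathbf y$ have weight $k-1+a$ with $a\ge1$. It lies in $I_t(S)$ exactly when $\alpha(\mathbf y,\mathbf c)\ge a$ for the long centers and $\alpha(\mathbf y,\mathbf c)\ge a-1$ for the short one. Each position in its support contributes at most $q$ to $\sum_{\mathbf c}\alpha(\mathbf y,\mathbf c)$. Hence $as-1\le q(k-1+a)$, that is,
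$$a(q-1)(k-1)\le q(k-1)+1.$$
The assumption on $q$ and $k$ forces $a=1$.

So the support of $\mathbf y$ has $k$ positions and must meet every long support. It can meet at most $(q-1)k=s-1$ of them. Thus there must be a short center.

Form the hypergraph whose vertices are the long centers and whose edges are the columns with $q-1$ nonzero symbols. It is linear and has maximum degree at most $e+1$. The admissible supports of $\mathbf y$ are precisely its perfect matchings, and each carries $(q-1)^k$ words. This proves the upper bound.

Conversely, given such a hypergraph, create one column for each edge and give its vertices distinct nonzero symbols there. Pad each word to weight $e+1$ with private positions, and add a word of weight $e$ with a disjoint support. The minimum distance is at least $2e+1$, and the count above is attained. ∎

Let $\mathrm{MOLS}(k)$ be the maximum number of mutually orthogonal Latin squares of order $k$.

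**Corollary 13.** *For $q\ge4$, $e\ge q-1$ and all sufficiently large $n$,*
$$N^q_{e+q-1}\big(n,(q-1)^2+1,2e+1\big)=V_q(n,q-2)+(q-1)^{q-1}\big(\mathrm{MOLS}(q-1)+2\big).$$

*Proof.* Take $k=q-1$, and consider two distinct perfect matchings of a linear $k$-uniform hypergraph on $k^2$ vertices. By linearity, an edge belonging only to the first meets all $k$ edges of the second. So the matchings share no edge, and any two edges from different matchings meet in exactly one vertex.

A family of $m\ge3$ such partitions is equivalent to $m-2$ mutually orthogonal Latin squares of order $k$ [12]. Since $\mathrm{MOLS}(k)+2\le k+1\le e+1$, the degree bound is no restriction. Hence $P(q,k,e)=\mathrm{MOLS}(k)+2$. ∎

We have $\mathrm{MOLS}(k)=k-1$ if and only if a projective plane of order $k$ exists [12]. A general formula for $N_t^q(n,s,d)$, even for large $n$ only, would thus encode the existence problem for finite projective planes.

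## VII. Conclusion

For $s\ge5$, large $d$ and $n\ge s\lceil d/2\rceil+C$, sunflowers give the universal description asked for in [3] at every radius $t\le n/2$ in the binary case. For $q\ge3$ and even $d$, they do so in the range of Theorem 3. Remark 9 and Theorem 12 show that neither the restriction on the radius nor that on the parity of $d$ can simply be removed for larger alphabets.

The constants $C$ come from compactness arguments and are not explicit. We conjecture, but have not proved, that the binary formula holds for all $s$, $d$ and $t$ whenever $n\ge s\lceil d/2\rceil$. Corollary 6 confirms this for $s=4$. Shorter lengths, and the radii beyond Theorem 3 for $q\ge3$, are not covered here.

## References

[1] V. I. Levenshtein, "Efficient reconstruction of sequences," *IEEE Trans. Inf. Theory*, vol. 47, pp. 2–22, 2001.

[2] E. Yaakobi and J. Bruck, "On the uncertainty of information retrieval in associative memories," *IEEE Trans. Inf. Theory*, vol. 65, pp. 2155–2165, 2019.

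[3] V. Junnila, T. Laihonen, T. Lehtilä and P. Padavu Devaraj, "The size of the intersection of $q$-ary Hamming balls," arXiv:2606.09158, 2026.

[4] G. Cohen, I. Honkala, S. Litsyn and A. Lobstein, *Covering Codes*. Elsevier, 1997.

[5] V. Junnila, T. Laihonen and T. Lehtilä, "The Levenshtein's sequence reconstruction problem and the length of the list," *IEEE Trans. Inf. Theory*, vol. 70, pp. 1050–1066, 2024. Theorem numbers refer to arXiv:2211.08812.

[6] V. Junnila, T. Laihonen and T. Lehtilä, "On Levenshtein's channel and list size in information retrieval," *IEEE Trans. Inf. Theory*, vol. 67, pp. 3322–3341, 2021.

[7] V. Junnila, T. Laihonen and T. Lehtilä, "Levenshtein's sequence reconstruction problem and results for larger alphabet sizes," *Theoret. Comput. Sci.*, vol. 1045, 115279, 2025.

[8] B. Vu, S. Wang and V. K. Vu, "List reconstruction problem with list size two," arXiv:2605.23638, 2026.

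[9] R. L. Plackett, "A reduction formula for normal multivariate integrals," *Biometrika*, vol. 41, pp. 351–360, 1954.

[10] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, pp. 463–501, 1962.

[11] J. E. Graver, "On the foundations of linear and integer linear programming I," *Math. Programming*, vol. 9, pp. 207–226, 1975.

[12] C. J. Colbourn and J. H. Dinitz, Eds., *Handbook of Combinatorial Designs*, 2nd ed. CRC Press, 2007.
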